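\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\setcitestyle{square}
\usepackage{hyperref}
\DeclareMathOperator{\sign}{sign}
\newcommand{\ii}{\mathrm{i}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Super-resolution by Particle Gradient Descent:\\ A Short Proof by One-sided Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daneshmand and Bach proposed an approximate gradient descent that locates $n$ equally weighted, $\ell$-separated atoms to accuracy $\epsilon$, using $O(n/\epsilon+n/\ell)$ Fourier moments and $O(n^2/\epsilon^2+n^2/\ell^2)$ operations. We give a one-page proof of this guarantee, with the original stepsize and iteration count. A telescoping sum and a one-sided count show directly that the $i$th particle steps towards the $i$th atom. No integral is estimated, and the exact gradient is never analyzed. The original statement fails for atoms at the ends of the domain; our proof also covers them once the iterates are clipped. The same count shows that $O(1/\epsilon+\log(2n)/\ell)$ moments suffice.
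\end{abstract}

\section{Introduction}

\subsection{Sparse measure recovery}
Super-resolution asks for the atoms of a measure, given its first $m$ Fourier moments. Here the measure and its moments are
\[
 \mu=\frac1n\sum_{j=1}^n\delta_{w_j},\qquad
 [\Phi\mu]_r=\frac1n\sum_{j=1}^n e^{-\ii r w_j},\quad r=1,\dots,m,
\]
and the atoms are separated.

\begin{assumption}\label{as:sep}
We have $0\le w_1<\dots<w_n\le\pi$, and $w_{j+1}-w_j\ge\ell$ for all $j<n$, where $0<\ell\le\pi$.
\end{assumption}

Established approaches include convex relaxation \citep{candes} and the matrix pencil method \citep{moitra}. \citet{db} take another route. Starting from the gradient flow studied by \citet{carrillo}, they move $n$ particles along an approximate gradient of the energy distance. Their main result, Theorem~3 of their paper, asserts that this non-convex iteration converges globally. That theorem is our subject.

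We know of no proof other than the original. The closest later work, by \citet{dlj}, treats general displacement convex objectives. For the energy distance it bounds the objective value of a randomly perturbed descent, and does not address Fourier truncation.

\subsection{Ranks and thresholds}
On the line, the repulsion felt by a particle depends only on its rank. This fact and its continuous form, in terms of quantile functions, are standard \citep{teuber,difrancesco,bonaschi,duong}. We also keep from \citet{db} the plan of tracking the largest distance between a particle and the atom of the same rank.

\citet{lintong} locate an atom by comparing a Fourier approximation of the distribution function with a threshold. Our key lemma is a test of this kind. They design their own approximate step function, whereas the algorithm here prescribes the plain truncated Fourier series. We control that series by the classical argument for the boundedness of sine sums \citep[Chapter~V]{zygmund}.

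\subsection{Main results}
\begin{theorem}[Theorem~\ref{thm:main}, informally]
From $O(n/\epsilon+n/\ell)$ moments and any initialization in $[0,\pi]$, the iteration of \citet{db}, clipped near the endpoints, finds every atom to accuracy $\epsilon$ in $O(n^2/\epsilon^2+n^2/\ell^2)$ operations. Clipping is unnecessary if the atoms are at least one stepsize away from $0$ and $\pi$.
\end{theorem}

Our contribution is the proof. The original argument has four parts:
\begin{itemize}
\item an exchange argument identifying an optimal transport map (Lemma~6 there);
\item a lower bound on the exact gradient (Lemma~7);
\item Fourier estimates using the Dirichlet kernel, the sine integral and its numerical maximum, and two integrations by parts (Lemma~8);
\item a comparison of the approximate and exact gradients in three cases, one of which requires a second, stronger gradient bound (Appendix~B.2).
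\end{itemize}
We compare the terms of the approximate gradient with a pattern of signs fixed by the particle's rank, and only from one side. A single count then replaces the second and fourth parts. Near the jump of the sign function, the count needs only that the truncated series stays below $2$ in modulus by a fixed margin. This follows from the tail bound and $|\sin ry|\le r|\sin y|$, so one telescoping sum replaces the third part. The first part reduces to a sentence about sorting.

\subsection{Limitations and discussions}
Our statement differs from the printed one in three respects.

First, the printed conclusion bounds the minimum error over the particles. The maximum is evidently intended, and we bound the maximum.

Second, the printed theorem is false when atoms may lie at both ends of $[0,\pi]$, as an example in Section~\ref{sec:poly} shows. One must change either the iteration or the hypothesis. The same proof handles both repairs.

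Third, particles that start apart can collide, and the original algorithm does not define $\sign(0)$. Its analysis assigns the repulsion $2i-n-1$ to the $i$th of the particles $v_1\le\dots\le v_n$, which breaks ties by label. We use this convention. Proposition~\ref{prop:ties} records what we can prove under the alternative $\sign(0)=0$.

Running times count operations on real numbers, including the evaluation of $e^{\ii x}$.

\subsection{Outline}
Section~\ref{sec:particle} recalls the iteration, and Section~\ref{sec:poly} states the results. Appendix~\ref{app:main} contains the whole proof of the main theorem. Appendix~\ref{app:more} proves two complements on which it does not depend.

\section{Particle gradient descent on the energy distance}\label{sec:particle}
The energy distance $E$ between $\mu$ and the empirical measure of $v_1,\dots,v_n$ is given by
\[
 n^2E=2\sum_{i,j}|v_i-w_j|-\sum_{i,j}|v_i-v_j|-\sum_{i,j}|w_i-w_j|.
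\]
Its derivative in $v_i$ is proportional to $\sum_j\sign(v_i-w_j)-\sum_{j\ne i}\sign(v_i-v_j)$. To approximate the first sum from the moments, recall the Fourier series of the square wave,
\begin{equation}\label{eq:series}
 \sign(y)=\frac4\pi\sum_{r=0}^\infty\frac{\sin((2r+1)y)}{2r+1},\qquad 0<|y|<\pi.
\end{equation}
This textbook identity is the only result we quote. Let $g$ be the sum of its first $N=\lceil m/2\rceil$ terms, those of frequency at most $m$. Then
\begin{equation}\label{eq:G}
 G(x):=\sum_{j=1}^n g(x-w_j)
 =\frac{4n}{\pi}\sum_{\substack{1\le r\le m\\ r\text{ odd}}}\frac1r\operatorname{Im}\bigl(e^{\ii rx}[\Phi\mu]_r\bigr)
\end{equation}
can be evaluated in $O(m)$ operations. The iteration of \citet{db} updates all particles simultaneously by\footnote{We follow the recurrence analyzed in their Appendix~B.2. Their pseudocode has misprints: it uses the frequencies $2\pi r$, which cannot distinguish $w$ from $w+1$, and the moments of all the particles in place of those of $v_i$.}
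\begin{equation}\label{eq:gd}
 v_i\leftarrow v_i-\gamma\,\sign\Bigl(G(v_i)-\sum_{j\ne i}\sign(v_i-v_j)\Bigr).
\end{equation}
When the particles are labeled in increasing order, the inner sum is $(i-1)-(n-i)=2i-n-1$.

\section{The polynomial-time guarantee for super-resolution}\label{sec:poly}
Algorithm~\ref{alg} is the iteration \eqref{eq:gd} written with ranks, together with a clipping line. In the line \emph{Step}, $\sign(0)$ may be any number in $[-1,1]$.

\begin{algorithm}[h]
\caption{The iteration of \citet{db}, with clipping}\label{alg}
\begin{algorithmic}
\Require moments $\Phi\mu$, stepsize $\gamma$, initial points $v_1,\dots,v_n\in[0,\pi]$
\State $k\gets\lfloor200\pi/\gamma\rfloor+1$ \Comment{any $k\ge\pi/\gamma$ gives the same accuracy}
\For{$q=1,\dots,k$}
\State \emph{Clip:} move each $v_i$ to the nearest point of $[\gamma/2,\pi-\gamma/2]$
\State \emph{Sort:} relabel the particles so that $v_1\le\dots\le v_n$
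\State \emph{Step:} $v_i\gets v_i-\gamma\,\sign\bigl(G(v_i)-(2i-n-1)\bigr)$ for every $i$
\EndFor
\State \Return $v_1,\dots,v_n$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:sep}, let $\epsilon>0$, $\gamma=\min\{\epsilon/3,\ell\}$ and $m\ge12n/\gamma$. For all initial points in $[0,\pi]$, the output of Algorithm~\ref{alg} satisfies
\[
 \max_i|v_i-w_i|\le\frac{3\gamma}{2}\le\frac\epsilon2.
\]
If the atoms lie in $[\gamma,\pi-\gamma]$, the same holds with the clipping line deleted. For $m=\Theta(n/\epsilon+n/\ell)$, in particular for $m=\lceil12n/\gamma\rceil$, the running time is $O(n^2/\epsilon^2+n^2/\ell^2)$.
\end{theorem}

Some precaution at the endpoints is necessary. Take $n=2$, $w_1=0$, $w_2=\pi$ and $\epsilon=1$. Since $g(x-\pi)=-g(x)$, we have $G\equiv0$ for every $m$. Under \eqref{eq:gd}, two distinct particles therefore move apart at every iteration. Each travels a distance $k\gamma>200\pi$, and neither ends within $\epsilon$ of an atom. The original proof misses this because its Fourier error bound is claimed for all $y\ne0$, although $g(\pi)=0$.

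The proof of Theorem~\ref{thm:main} charges the same error to all distant atoms. Summing their errors more carefully lowers the number of moments.

\begin{proposition}[Fewer moments]\label{prop:log}
The error bounds of Theorem~\ref{thm:main} also hold whenever $m>48/\gamma+24(1+\ln n)/\ell$. The running time is $O(nm/\gamma)$.
\end{proposition}

Finally, suppose that \eqref{eq:gd} is run with $\sign(0)=0$, so that colliding particles never separate. If no two initial points differ by an integer multiple of $\gamma$, there are no collisions, and the unclipped case of Theorem~\ref{thm:main} applies. For arbitrary distinct initial points we have the following.

\begin{proposition}[Unbroken ties]\label{prop:ties}
In the setting of Theorem~\ref{thm:main}, let the atoms lie in $[\gamma,\pi-\gamma]$. Run \eqref{eq:gd} with $\sign(0)=0$ for $k\ge\pi/\gamma$ iterations from $0\le v_1<\dots<v_n\le\pi$. Then every particle ends within $\epsilon/2$ of an atom. If $\epsilon\le\ell$, then $\max_i|v_i-w_i|\le\epsilon/2$.
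\end{proposition}

The first assertion implies the printed conclusion, with the minimum, under this convention too. We do not claim the second for $\epsilon>\ell$. In that range one can run the iteration with $\ell$ in place of $\epsilon$, which changes the moment and time bounds only by constant factors.

\section{Conclusion}
The convergence theorem rests on one fact: comparing $G(x)$ with $2i-n-1$ reveals on which side of $w_i$ the point $x$ lies, unless $x$ is already close to $w_i$. The test remains correct next to the other atoms, even though $G$ approximates the exact attraction poorly there.

\appendix
\section{Super-resolution}\label{app:main}

\subsection{Bounds for the truncated square wave}
\begin{lemma}\label{lem:g}
For $0<|y|<\pi$,
\[
 |g(y)-\sign(y)|\le\frac{4}{\pi m|\sin y|}\qquad\text{and}\qquad|g(y)|\le\frac53.
\]
The second bound also holds at $y=0$, where $g$ vanishes.
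\end{lemma}
\begin{proof}
Put $s=N|\sin y|$. The identity $\sin(y)\sin((2r+1)y)=\sin^2((r+1)y)-\sin^2(ry)$ telescopes, so the sums $S_p=\sum_{r=N}^p\sin((2r+1)y)$ satisfy $|S_p|\le1/|\sin y|$. Summing the tail of \eqref{eq:series} by parts gives
\[
 |g(y)-\sign(y)|=\frac4\pi\biggl|\sum_{p\ge N}S_p\Bigl(\frac1{2p+1}-\frac1{2p+3}\Bigr)\biggr|
 \le\frac{4}{\pi(2N+1)|\sin y|}\le\frac{2}{\pi s}.
\]
As $2N\ge m$, the first bound follows. If $s\ge1$, we also get $|g(y)|\le1+2/\pi<5/3$. If $s<1$, then $|\sin ry|\le r|\sin y|$ gives $|g(y)|\le4s/\pi<5/3$.
\end{proof}

\subsection{The direction of a step}
Call $x$ \emph{admissible} if $|x-w_j|\le\pi-\gamma/2$ for all $j$.

\begin{lemma}[One-sided count]\label{lem:count}
If $x$ is admissible and $|x-w_i|\ge\gamma/2$, then $G(x)-(2i-n-1)$ is nonzero and has the sign of $x-w_i$.
\end{lemma}
\begin{proof}
Call $w_j$ \emph{near} if $|x-w_j|<\gamma/2$, and \emph{far} otherwise. Since $\gamma\le\ell$, at most one atom is near. A far atom has $|\sin(x-w_j)|\ge\sin(\gamma/2)\ge\gamma/\pi$, so Lemma~\ref{lem:g} gives
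\begin{equation}\label{eq:far}
 |g(x-w_j)-\sign(x-w_j)|\le\frac4{m\gamma}\le\frac1{3n}.
\end{equation}
Suppose $x\ge w_i+\gamma/2$, so that $w_1,\dots,w_i$ are far and lie to the left of $x$. Compare $g(x-w_j)$ with $+1$ for $j\le i$, and with $-1$ for $j>i$. A far term falls short by at most $1/(3n)$. A near term has $j>i$ and is at least $-5/3$, so it falls short by at most $2/3$. The total shortfall is at most $\frac23+\frac{n-1}{3n}<1$. Hence
\[
 G(x)>i-(n-i)-1=2i-n-1.
\]
If $x\le w_i-\gamma/2$, compare with $+1$ for $j<i$ and with $-1$ for $j\ge i$. A near atom now has $j<i$, and the same count bounds the total excess. Hence $G(x)<(i-1)-(n-i+1)+1=2i-n-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:proof}
We show by induction that, after $q$ iterations,
\begin{equation}\label{eq:inv}
 |v_i-w_i|\le D_q:=\max\{\pi-q\gamma,\ 3\gamma/2\}\qquad\text{for all }i.
\end{equation}
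This holds for $q=0$, and for $q=k\ge\pi/\gamma$ it is the claimed bound. Assume \eqref{eq:inv} and follow the next iteration.

\emph{Clip} preserves \eqref{eq:inv}: a particle that is moved either gets closer to $w_i$ or lands within $\gamma/2$ of it. Afterwards all particles are admissible.

\emph{Sort} preserves \eqref{eq:inv}: the $i$ particles $v_1,\dots,v_i$ are at most $w_i+D_q$, hence so is the $i$th smallest particle, and the lower bound follows likewise from $v_i,\dots,v_n$.

\emph{Step} replaces $D_q$ by $D_{q+1}$. If $|v_i-w_i|<\gamma/2$, the new error is less than $3\gamma/2$. Otherwise $v_i$ moves by $\gamma$ in the direction of $w_i$, by Lemma~\ref{lem:count}, and the new error is
\[
 \bigl|\,|v_i-w_i|-\gamma\,\bigr|\le\max\{D_q-\gamma,\ \gamma/2\}\le D_{q+1}.
\]

Clipping served only to ensure admissibility. If the atoms lie in $[\gamma,\pi-\gamma]$, then every point of $I=[-\gamma/2,\pi+\gamma/2]$ is admissible. The unclipped particles never leave $I$, because each step lands either between $v_i$ and $w_i$ or within $3\gamma/2$ of $w_i$. The same induction therefore applies.

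By \eqref{eq:G}, each of the $O(1/\gamma)$ iterations costs $O(nm+n\log n)$ operations. For $m=\Theta(n/\gamma)$, the total is $O(n^2/\gamma^2)=O(n^2/\epsilon^2+n^2/\ell^2)$. \qed

\section{Complements}\label{app:more}

\subsection{Proof of Proposition~\ref{prop:log}}
For Lemma~\ref{lem:count}, it suffices that the errors on the left of \eqref{eq:far} sum to less than $1/3$ over the far atoms. Put $t_j=|x-w_j|$. Since $\sin t\ge\frac2\pi\min\{t,\pi-t\}$ on $[0,\pi]$, Lemma~\ref{lem:g} bounds the $j$th error by
\[
 \frac2m\Bigl(\frac1{t_j}+\frac1{\pi-t_j}\Bigr).
\]
For the far atoms on one side of $x$, the numbers $t_j$ are $\ell$-separated and at least $\gamma/2$. Their reciprocals thus sum to at most $2/\gamma+(1+\ln n)/\ell$. By admissibility, the same holds for the numbers $\pi-t_j$. Adding the two sides of $x$, the total error is at most
\[
 \frac8m\Bigl(\frac2\gamma+\frac{1+\ln n}{\ell}\Bigr)<\frac13.
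\]
The induction in Appendix~\ref{app:proof} is unchanged, and an iteration costs $O(nm)$ because $\log n=O(m)$. \qed

\subsection{Proof of Proposition~\ref{prop:ties}}
Split $1,\dots,n$ into consecutive blocks by cutting wherever $w_{j+1}-w_j\ge3\gamma$. The particles keep their initial labels. With $I$ and $D_q$ as in Appendix~\ref{app:proof}, we claim that after $q$ iterations:
\begin{itemize}
\item[(i)] every particle of a block lies strictly to the left of every particle of a later block;
\item[(ii)] the particles of a block $\{a,\dots,b\}$ lie in $I$ and within $D_q$ of $[w_a,w_b]$.
\end{itemize}
Both hold for $q=0$. By (i), the inner sum in \eqref{eq:gd} lies in $[2a-n-1,\,2b-n-1]$ for each particle of the block $\{a,\dots,b\}$. By Lemma~\ref{lem:count}, that particle moves left if it is at least $w_b+\gamma/2$, and right if it is at most $w_a-\gamma/2$. This propagates (ii), as in Appendix~\ref{app:proof} with $[w_a,w_b]$ in place of $w_i$.

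Suppose the step destroys (i) for particles at $x<x'$, from a block ending at $b$ and a later block starting at $a'$. Then $x'-x\le2\gamma$, the first particle does not move left, and the second does not move right. Thus $x<w_b+\gamma/2$ and $x'>w_{a'}-\gamma/2$. This gives $w_{a'}-w_b<3\gamma$, contrary to the choice of blocks, and proves the claim.

Now $D_k=3\gamma/2$, and the gaps inside a block are shorter than $3\gamma$. So every particle ends within $3\gamma/2\le\epsilon/2$ of an atom. If $\epsilon\le\ell$, then $3\gamma\le\ell$, all blocks are singletons, and (ii) gives $|v_i-w_i|\le\epsilon/2$ for every $i$. \qed

\end{document}
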